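# Regret to the Best vs. Any Safety Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kearns, Mansour and Wortman asked how much regret to the best expert an algorithm must accept if it may never fall far behind the average. We answer this question for *every* requirement on the algorithm's history of gains relative to a baseline, provided that the requirement is monotone and does not consult the clock. Examples include limiting drawdowns, locking in past gains, and harming none of many overlapping groups. The answer depends on one number, the worst-case probability $p$ that a fair game meets the requirement by luck. Up to constant factors in the regret and the horizon, the optimal regret to the best of $N$ experts in $T$ rounds is $\min\{T,\sqrt{T\log(N/p)}\}$. We also prove a Kraft inequality: up to constant rescaling, $N$ requirements, one against each expert, can be met together exactly when their failure probabilities sum to at most one. One consequence is that the prices of requirements against a common baseline add at most in squares. We also obtain tight rates, and in several cases exact leading constants, for specific requirements.

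## 1 Introduction

An online algorithm can earn within $O(\sqrt{T\log N})$ of the best of $N$ experts on every sequence of $T$ trials. Even-Dar, Kearns, Mansour and Wortman [1] observed that the usual algorithms pay for this by sometimes losing $\Omega(\sqrt T)$ to the plain average of the experts. They showed that one can add a "safety net", namely constant regret to the average or another fixed baseline, but only by accepting more regret to the best. For fixed $N$, the optimal regret with this net is now known to be $\Theta(\sqrt{T\log T})$ [2].

A floor on the total is only one kind of safety. Suppose that one of two experts wins every round in the first half of the sequence, and the other wins every round in the second half. Any no-regret algorithm leads the average by almost $T/4$ at the midpoint, and a floor allows it to lose this entire lead. An investor would object to the drawdown. If the two halves consist of different customers, those in the second half would object too. Each objection suggests a different net, and each net seems to need its own algorithm and its own lower bound.

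In this paper we determine the price of all such nets at once. A *net* is a set of acceptable histories of gains relative to the baseline. We assume that higher gains are never less acceptable and that merging consecutive rounds never creates a violation. We assume no convexity or continuity. Now replace the algorithm by a gambler who makes $T$ bounded fair bets, and let $p$ be the smallest probability with which such a gambler stays in the net. We show that the optimal regret to the best expert, among algorithms that *always* stay in the net, is essentially

$$\sqrt{T\log(N/p)}.$$

The extra $\log T$ in [1, 2] appears because a random walk stays above a constant floor with probability about $1/\sqrt T$. Figure 1 lists other instances.

| Net against the baseline | Optimal regret to the best |
|---|---|
| Any net | $\sqrt{T\log(N/p)}$ (Theorem 3) |
| Never more than $B$ behind (known [2]) | $\Theta(\sqrt{T\log(2T/B^2)})$ |
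| Never more than $B$ below the peak lead | $\Theta(T/B)$ |
| Give back at most about $M^\gamma$ of a peak lead $M$ | $\Theta(T^{1/(1+\gamma)})$ |
| Keep a fraction $1-\alpha$ of the peak lead, less a constant | $(\rho+o(1))\sqrt{T\ln T/\alpha}$ |
| Constant regret on each of $K$ overlapping groups | $(\rho+o(1))\sqrt{KT\ln T}$ |
| Constant regret under a $d$-dimensional family of reweightings | $O(\sqrt{dT\log T})$ |

**Fig. 1.** Summary of results. After the first row, $N$ is fixed, $4\le B\le\sqrt T$, $0<\gamma<1$ and $0<\alpha\le1$. When the baseline is the average, $\rho=1-1/N$.

Low regret is itself a net, so one can ask more generally which nets can be respected together, one against each expert. On the negative side, we show that their failure probabilities must sum to at most one, once the horizon is halved and the stakes are divided by three (Theorem 1). On the positive side, a sum below one suffices (Theorem 2). Thus a union bound, with each requirement analyzed in isolation, is essentially the best that any algorithm can do.

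The formula also yields a composition theorem. If $K$ nets against one baseline can be respected separately with regrets $R_1,\dots,R_K$, then they can be respected together, over a constant fraction of the horizon, with regret $O(\sqrt{\sum_kR_k^2})$ (Theorem 4).

**Related Work:** Kapralov and Panigrahy [2] found the optimal trade-off for a floor. Koolen [3] and Andoni and Panigrahy [4] studied exact trade-offs for two experts. Baseline guarantees have been extended to general online optimization [5], combined with stochastic guarantees [6], and studied with bandit feedback [7]. Cover [8] and Foster, Rakhlin and Sridharan [9] characterize which lower bounds on the *total* gain are achievable. A net constrains the whole path of the algorithm's own gains, so those characterizations do not apply. Regret on overlapping groups is studied in [10, 11], with bounds that grow with the horizon. Interval guarantees appear in [2], and drawdown constraints are familiar in finance [12, 13].

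Our failure probabilities are upper probabilities in the sense of Shafer and Vovk [14]. Theorem 2 is an application of the known supermartingale method [15], which also underlies drifting games [16]. Our main contributions are the converses in Theorems 1 and 3. Their closest precedents are the lower bounds for liar games [17] and drifting games [16], where only final positions matter. The proof of Theorem 1 uses dependent rounding in the style of [18].

## 2 Preliminaries

There are $N\ge2$ experts and a known horizon $T$. In round $t$ an algorithm sees a context $x_t$ from a set $X$ and chooses a distribution $w_t$ over the experts. It then sees the gains $g_t\in[0,1]^N$ and earns $w_t\cdot g_t$. Contexts and gains are arbitrary, and $X$ may be a single point. Algorithms are deterministic.

The *lead* of the algorithm over a distribution $D$ in round $t$ is $z_t=(w_t-D)\cdot g_t$. Its *record* against $D$ is the sequence $(x_1,z_1),\dots,(x_t,z_t)$. Records against an expert or another algorithm are defined in the same way. We write $Z_t=z_1+\dots+z_t$.

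**Definition 1.** A *net* is a set $\mathcal S$ of records that contains the empty record and is closed under the following operations:

- (a) deleting the last entry, or appending an entry $(x,0)$;
- (b) increasing any $z_t$;
- (c) replacing consecutive entries $(x,z),(x,z')$ that have the same context by $(x,z+z')$.

An algorithm *respects* $\mathcal S$ if its record lies in $\mathcal S$ on every input.

The simplest net is the *floor*, which requires $Z_t\ge-B$ for all $t$. Intersections of nets are nets.

**Definition 2.** A *bet* with stakes $\sigma$ is a mean-zero distribution on two points $-u,v$ with $u,v\in(0,\sigma]$, or the null bet $u=v=0$. A *fair game* repeatedly chooses a context and a bet as a function of its record so far, and appends the context and the outcome. The *survival probability* $p_n^\sigma(\mathcal S)$ is the infimum, over fair games with $n$ bets and stakes $\sigma$, of the probability that the final record lies in $\mathcal S$.

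We write $q_n^\sigma=1-p_n^\sigma$ for the *failure probability*. We omit $\sigma$ when it equals 1, and put $\kappa_n=\ln(1/p_n)$.

Given a baseline $D$, the *price* $R_T(\mathcal S)$ is the infimum of the worst-case regret to the best expert over algorithms that respect $\mathcal S$ against $D$. Playing $D$ shows that $R_T\le T$. Without a net, Exponential Weights (EW) has regret at most $\sqrt{(T/2)\ln N}$ [19]. We also use the standard bound

$$R_T\ge c\min\{T,\sqrt{T\ln N}\}.\tag{1}$$

It follows by splitting time into $\min\{T,\lfloor\log_2N\rfloor\}$ blocks, using one expert for each sign pattern on the blocks, and tossing a fair coin in each round. Throughout, $c$ and $C$ denote positive absolute constants.

Both of our lower bounds force the algorithm to play a fair game *slowly*. The adversary shows the context of the game's open bet $(-u,v)$. It tracks the *position* $s$, which is the algorithm's total lead since that bet was opened, and chooses gains that keep $s\in[-u,v]$. When a round ends with $s$ at an endpoint, the bet is *settled* with outcome $s$, and the next bet opens at position 0. The game is *finished* when all its bets are settled.

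**Lemma 1.** *Suppose that an algorithm respects $\mathcal S$ and is made to play slowly a fair game that survives with probability $p$. If every lead has conditional mean zero, then the game is finished within $T$ rounds with probability at most $p$.*

*Proof.* Let $\pi(h)$ be the game's conditional survival probability given the record $h$ of settled bets. While a non-null bet is open with context $x$, put

$$Y=\frac{v-s}{u+v}\,\pi(h,(x,-u))+\frac{u+s}{u+v}\,\pi(h,(x,v)).$$

Otherwise put $Y=\pi(h)$. The displayed expression equals $\pi(h)$ at $s=0$, so settling one bet and opening the next does not change $Y$. Since $Y$ is affine in $s$, it is a nonnegative martingale starting at $p$.

If the game finishes, its record is obtained by merging entries in a prefix of the algorithm's record. It lies in $\mathcal S$ by (a) and (c), so $Y=1$. Markov's inequality completes the proof. □

## 3 A Kraft Inequality for Safety Nets

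In this section each expert $i$ comes with a net $\mathcal S_i$. Each net has its own context, and the adversary may choose these contexts separately.

### 3.1 The Union Bound Is Necessary

**Theorem 1.** *Let $T\ge2n-1$. If some algorithm respects $\mathcal S_i$ against expert $i$ for every $i$, then*

$$\sum_{i=1}^Nq_n^{1/3}(\mathcal S_i)\le1.$$

By Lemma 1, the algorithm must stall a game against expert $i$ at least as often as that game would fail. The adversary in Figure 2 runs all $N$ games in such a way that only one can be stalled.

```
SettleBets(A, game 1, ..., game N)
for t = 1 : T do
    Show A the contexts of the open bets; let w be its distribution
    P = { z : w·z = 0 and s_i + z_i ∈ [−u_i, v_i] for all i }
    Draw a vertex z of P from a distribution with mean 0
    Give each expert i the gain (max_j z_j) − z_i
    Add z_i to s_i, and settle every bet that is at an endpoint
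end
```

**Fig. 2.** Playing $N$ games slowly. A finished game is treated as making null bets.

*Proof.* For each $i$, fix a fair game with $n$ bets and stakes $1/3$, and let $q_i$ be its probability of ending outside $\mathcal S_i$.

The set $P$ is a polytope containing 0, so the required distribution on its vertices exists. At a vertex, at most one of the numbers $s_i+z_i$ lies strictly inside its interval. Indeed, if two did, we could move both ways along a nonzero direction supported on those coordinates and orthogonal to $w$. Hence in every round all games but at most one settle a bet.

In particular, at most one position is nonzero at the start of a round. Thus $|z_i|\le1/3$ for all but one $i$, and $|z_i|\le2/3$ for the remaining one. The gains therefore lie in $[0,1]$. Since $w\cdot z=0$, the algorithm earns $\max_jz_j$, and its lead over expert $i$ is exactly $z_i$.

Each $z_i$ has conditional mean zero. By Lemma 1, game $i$ is unfinished with probability at least $q_i$.

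An unfinished game failed to settle a bet in at least $n$ of the first $2n-1$ rounds. Only one game can fail to do so in each round, so at most one game is unfinished. Hence $\sum_iq_i\le1$. Taking the supremum over each game proves the theorem. □

### 3.2 An Algorithm Achieving the Union Bound

For the converse we allow arbitrary comparators, which may be experts, mixtures or online algorithms.

**Theorem 2.** *Suppose that the gains of $m$ comparators differ by at most $\sigma$ in every round. If $\sum_{i=1}^mq_T^\sigma(\mathcal S_i)<1$, then* MarginalRisk *respects $\mathcal S_i$ against comparator $i$ for every $i$.*

For a record $h$ of length $t$, let $F_i(h)$ be the supremum of the probability of ending outside $\mathcal S_i$ when $h$ is continued by a fair game with $T-t$ bets and stakes $\sigma$. The algorithm weights each comparator by the rate at which a lead over it would reduce this risk.

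```
MarginalRisk(S_1, ..., S_m, σ)
for t = 1 : T do
    Let h_i be the record against comparator i, and x_i its new context
    λ_i = inf over 0 < v ≤ σ of [F_i(h_i) − F_i(h_i, (x_i, v))] / v
    Mix the comparators in proportion to λ_i (arbitrarily if all are 0)
end
```

**Fig. 3.** The *MarginalRisk* algorithm.

*Proof.* Fix a round and an index $i$. Write $F=F_i(h_i)$ and $f(z)=F_i(h_i,(x_i,z))$. By (b), $f$ is nonincreasing. The null bet gives $f(0)\le F$, so $0\le\lambda_i\le1/\sigma$.

Every other bet gives $vf(-u)+uf(v)\le(u+v)F$, or equivalently

$$\frac{f(-u)-F}{u}\le\frac{F-f(v)}{v}.$$

Together with the definition of $\lambda_i$, this shows that $f(z)\le F-\lambda_iz$ whenever $|z|\le\sigma$.

The algorithm's leads satisfy $|z_i|\le\sigma$ and $\sum_i\lambda_iz_i=0$. Thus $\sum_iF_i(h_i)$ never increases, and it stays below 1. At time $T$ each term is the indicator of a violation, so there are no violations. □

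This proof does not use (c). We make no claim that $F_i$ can be computed efficiently for every net.

## 4 The Price of a Net

We now return to a single net against a baseline $D$, which may be any mixture. Let $\rho=1-\min_iD(i)$, so that $1/2\le\rho\le1$.

**Theorem 3.** *For every net, every baseline, and all $N\ge2$ and $T\ge1$,*

$$c\min\left\{T,\sqrt{T\ln\frac{N}{p_{\lfloor T/100\rfloor}}}\right\}\;\le\;R_T\;\le\;\sqrt{\frac T2\ln N}+\rho\sqrt{2T\ln\frac1{p_T}}.$$

*Furthermore, fix $N$, $D$ and the net. Suppose that $\kappa_T$ is finite, tends to infinity, and satisfies $\kappa_{\lfloor\delta T\rfloor}/\kappa_T\to1$ for every $\delta>0$. Then*

$$R_T=(\rho+o(1))\sqrt{2T\kappa_T}.$$

In particular, if $\kappa_{2n}=O(1+\kappa_n)$, then $R_T=\Theta(\min\{T,\sqrt{T\ln(N/p_T)}\})$.

Condition (c) cannot simply be dropped. The requirement $z_1\ge0$ satisfies (a) and (b) and has $p_T=0$. Yet it can be met by playing $D$ once and then running EW.

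### 4.1 Proof of Theorem 3

For the upper bound, apply Theorem 2 to the two comparators $D$ and EW. Their gains differ by at most $\rho$, since every distribution is within total variation distance $\rho$ of $D$. Use the given net against $D$ and the floor $-R$ against EW. By the maximal Azuma–Hoeffding inequality, the failure probabilities sum to at most

$$1-p_T+e^{-R^2/(2\rho^2T)}.$$

This is below 1 whenever $R>\rho\sqrt{2T\kappa_T}$. Adding the regret of EW gives the bound.

For the lower bound we need a mixed baseline, full stakes and the right constant, so we apply Lemma 1 directly. We give one expert an advantage too small to make finishing the game likely. An algorithm that does not finish has wagered too little to profit from that advantage.

**Lemma 2.** *Let $1\le n\le T$ and $0<\epsilon\le1/2$. Suppose that some fair game with $n$ bets survives with probability at most $e^{-\kappa}$, and that $\Delta=\kappa-T(\epsilon^2/2+\epsilon^4)>0$. Put $\beta=e^{-\Delta/2}+4T\epsilon^2/\Delta^2$. Then*

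$$R_T\ge\epsilon T\left(\rho(1-\beta)-\frac{4n}T-\sqrt{\frac nT}-2\epsilon\right).$$

*Proof.* Fix an algorithm that respects the net, and number the experts so that $D(1)=1-\rho$. In round $t$, give expert 1 the gain $(1+y_t)/2$ and every other expert the gain $(1-y_t)/2$. Put $a_t=w_t(1)-D(1)$. The algorithm's lead over $D$ is $a_ty_t$, and its regret to expert 1 in this round is $(\rho-a_t)y_t$.

We play the game slowly, with $y_t=r_t\xi_t$ for independent signs $\xi_t$. If the open bet is null or the game is finished, let $r_t=0$. Otherwise let $r_t$ be the largest number in $[0,1]$ for which both $s\pm a_tr_t$ lie in $[-u,v]$.

Let $\mathbb P$ make the signs fair, and let $\mathbb Q$ give them mean $\epsilon$. All expectations below are under $\mathbb Q$.

*The game rarely finishes.* Let $E$ be the event that it does. Lemma 1 gives $\mathbb P(E)\le e^{-\kappa}$. The log-likelihood ratio $L=\sum_t\ln(1+\epsilon\xi_t)$ satisfies

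$$\mathbb EL=T\sum_{k\ge1}\frac{\epsilon^{2k}}{2k(2k-1)}\le\kappa-\Delta,\qquad\operatorname{Var}L=T(1-\epsilon^2)\operatorname{artanh}^2\epsilon\le T\epsilon^2.$$

By Chebyshev's inequality,

$$\mathbb Q(E)\le e^{\kappa-\Delta/2}\,\mathbb P(E)+\mathbb Q(L>\kappa-\Delta/2)\le\beta.$$

*Few rounds are shortened.* If $r_t<1$ while the game is unfinished, at least one of the two signs settles the bet. This happens with conditional probability at least $1/4$. Only $n$ bets can be settled, so the expected number of such rounds is at most $4n$. Hence

$$\mathbb E\sum_tr_t\ge T(1-\beta)-4n.$$

*The algorithm wagers little.* Let $A=\mathbb E\sum_t|a_t|r_t$. In round $t$, the square of the position increases in conditional expectation by

$$a_t^2r_t^2+2\epsilon sa_tr_t\ge a_t^2r_t^2-2\epsilon|a_t|r_t.$$

At most $n$ bets are opened, and each starts at position 0 and ends with $s^2\le1$. Summing and applying the Cauchy–Schwarz inequality gives

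$$A^2/T\le\mathbb E\sum_ta_t^2r_t^2\le n+2\epsilon A.$$

Therefore $A\le\sqrt{nT}+2\epsilon T$.

The expected regret to expert 1 is $\epsilon\,\mathbb E\sum_t(\rho-a_t)r_t\ge\epsilon(\rho\,\mathbb E\sum_tr_t-A)$. Some input attains at least this value, and the lemma follows. □

We can now finish the proof of the theorem.

*Proof.* (Theorem 3) Let $n=\lfloor T/100\rfloor$. If $\kappa_n\le100$, the lower bound follows from (1). Otherwise take any $\kappa\in[100,\kappa_n)$ and set $\epsilon=\min\{1/20,\sqrt{\kappa/T}\}$. Then $\Delta\ge0.49\kappa$ and $\beta\le0.17$, so Lemma 2 gives

$$R_T\ge\epsilon T(0.415-0.04-0.1-0.1)\ge\epsilon T/6.$$

Let $\kappa$ tend to $\kappa_n$ and combine the result with (1).

For the last statement, fix $\delta\in(0,1)$. Take $n=\lfloor\delta T\rfloor$, $\kappa=\kappa_n-1$ and $\epsilon=(1-\delta)\sqrt{2\kappa/T}$. The hypothesis gives $\kappa_T\le1.5\,\kappa_{\lfloor T/2\rfloor}$ for large $T$, so $\kappa_T=o(T)$ and $\epsilon\to0$. Eventually $\Delta\ge\delta\kappa$, and hence $\beta\to0$. Lemma 2 yields

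$$\liminf_{T\to\infty}\frac{R_T}{\sqrt{2T\kappa_T}}\ge(1-\delta)(\rho-4\delta-\sqrt\delta).$$

As $\delta\to0$, this matches the upper bound. □

## 5 Combining and Evaluating Nets

Theorem 3 reduces questions about algorithms to estimates for bounded martingales. We will use one standard consequence of the reflection principle. For a simple random walk,

$$\Pr(Z_t\ge-B\text{ for all }t\le r)\le(B+1)/\sqrt r.\tag{2}$$

### 5.1 Prices Add in Squares

**Theorem 4.** *For nets $\mathcal S_1,\dots,\mathcal S_K$ on a common context set and against a common baseline,*

$$\kappa_T\Big(\bigcap_k\mathcal S_k\Big)\le\sum_k\kappa_T(\mathcal S_k)\qquad\text{and}\qquad R_T\Big(\bigcap_k\mathcal S_k\Big)\le C\sqrt{\sum_kR_{100T}(\mathcal S_k)^2}.$$

The first inequality is a sequential form of Harris's inequality [20].

*Proof.* Fix a fair game, and let $F_k$ be as in Section 3.2 with $\sigma=1$. Along the game, each process $1-F_k$ is a nonnegative submartingale and is nondecreasing in the latest outcome. Nondecreasing functions of one random variable are positively correlated. Hence the product of these processes is also a submartingale. It starts at $\prod_kp_T(\mathcal S_k)$ and ends at the indicator of the intersection. This proves the first inequality.

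By Theorem 3,

$$R_{100T}(\mathcal S_k)\ge c\min\left\{T,\sqrt{T(\ln N+\kappa_T(\mathcal S_k))}\right\}.$$

If some minimum equals $T$, the second inequality follows from $R_T\le T$. Otherwise, sum the squares and apply the first inequality and the upper bound of Theorem 3. □

### 5.2 Locking In a Lead

Let $M_t=\max_{0\le s\le t}Z_s$ be the peak lead. Let $b:[0,\infty)\to[4,\infty)$ be nondecreasing and 1-Lipschitz. The *ratchet* with allowance $b$ requires $Z_t\ge M_t-b(M_t)$ for all $t$.

This is a net. Property (a) is immediate, and (c) holds because $m-b(m)$ is nondecreasing. Property (b) holds because the requirement is equivalent to $Z_s-Z_t\le b(M_s)$ for all $s\le t$. Define

$$I(m)=\int_0^m\frac{dx}{b(x)},\qquad J(T)=\inf_{m\ge0}\left(I(m)+\frac T{b(m)^2}\right).$$

**Theorem 5.** *The price of a ratchet is $\Theta(\min\{T,\sqrt{T(\ln N+J(T))}\})$, with absolute constants. If $b(m)=B+\alpha m$ with $B\ge4$ and $0<\alpha\le1$, and all parameters other than $T$ are fixed, then the price is $(\rho+o(1))\sqrt{T\ln T/\alpha}$.*

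*Proof.* We first show that, for every $m\ge0$, any martingale with increments in $[-1,1]$ survives with probability at least

$$\exp\left(-1-I(m)-5T/b(m)^2\right).\tag{3}$$

Consider the Azéma–Yor process [21]

$$\Psi_t=e^{I(M_t)}\left(1-\frac{M_t-Z_t}{b(M_t)}\right).$$

As a function of $Z_t$, it is affine below $M_{t-1}$ and equals $e^{I(Z_t)}$ above it. The slopes agree at $M_{t-1}$, and $e^I/b$ is nondecreasing because $b$ is 1-Lipschitz. So this function is convex, and $\Psi$ is a submartingale starting at 1.

Stop at the first violation, the first time $M_t\ge m$, or time $T$. The stopped value is at most $e^{I(m)+1}$, and it is negative at a violation. Thus we stop without a violation with probability at least $e^{-I(m)-1}$.

On reaching $m$ the martingale is at its peak. From then on it suffices to keep $U_t=\bar b-(M_t-Z_t)$ nonnegative, where $\bar b=b(m)$. Define $\phi$ by $\phi(u)=u$ for $u\le\bar b/2$ and $\phi'(u)=2(1-u/\bar b)_+$ for $u\ge\bar b/2$. It is constant beyond $\bar b$, so $\phi(U_{t+1})=\phi(U_t+z_{t+1})$.

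If $0\le U_t\le\bar b/4$, the next step stays in the linear part of $\phi$. Otherwise $\phi(U_t)\ge\bar b/4$, and the expected decrease is at most $1/\bar b$ because $\phi''\ge-2/\bar b$. In both cases the conditional mean of $\phi(U_{t+1})$ is at least $(1-4/\bar b^2)\phi(U_t)$. Now $\phi(U)$ starts at its maximum and is negative at a violation. So this stage succeeds with probability at least $(1-4/\bar b^2)^T\ge e^{-5T/\bar b^2}$, which proves (3). In particular, $\kappa_T\le1+5J(T)$.

For the converse, use a simple random walk with $n$ steps. From a peak $k$, it reaches $k+1$ before a violation with probability at most $1-1/(b(k)+2)$. If it survives without reaching $m$, it never drops by more than $b(m)$. By (2), each successive stretch of $\lceil16b(m)^2\rceil$ steps avoids such a drop with probability at most $1/2$. Therefore

$$p_n\le\exp\left(-\sum_{0\le k<m}\frac1{b(k)+2}\right)+2^{\,1-n/(17b(m)^2)}.\tag{4}$$

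Since $I$ is continuous and unbounded, we can choose $m$ with $I(m)=n/b(m)^2$. This common value is at least $J(n)/2$, and the sum in (4) is at least $2I(m)/3$. Hence $p_n\le3e^{-J(n)/50}$. Since $J(n)\ge(n/T)J(T)$ for $n\le T$, Theorem 3 gives the first statement.

For $b(m)=B+\alpha m$, use $m=\sqrt T$ in (3), and $n=T$ and $m=\sqrt T/\ln T$ in (4). This gives $\kappa_T=(1+o(1))(\ln T)/(2\alpha)$, and the last part of Theorem 3 applies. □

The floor of [1] is the case $b(m)=B+m$. The case $b=B$ gives $J(T)=T/B^2$. Thus the $\Theta(T)$ product frontier, which [1] proves for difference algorithms under a floor, holds for *all* algorithms under a drawdown limit $4\le B\le\sqrt T$. The choice $b(m)=3+(1+m)^\gamma$ gives $J(T)=\Theta(T^{(1-\gamma)/(1+\gamma)})$, so every regret exponent between $1/2$ and 1 occurs.

### 5.3 Many Overlapping Groups

Let the context $x_t\in\{0,1\}^K$ indicate which of $K$ groups round $t$ belongs to. The *group net* requires $Z_{k,t}=\sum_{s\le t}x_s(k)z_s\ge-B$ for every $k$ and $t$.

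**Theorem 6.** *Let $4\le B\le\sqrt T$ and $\theta=T/B^2$. Put*

$$\Gamma=\begin{cases}K\ln(2\theta/K)&\text{if }K\le\theta,\\ \theta\ln^2(2K/\theta)&\text{if }K>\theta.\end{cases}$$

*The price of the group net is $\Theta(\min\{T,\sqrt{T(\ln N+\Gamma)}\})$, with absolute constants. If all parameters other than $T$ are fixed, it is $(\rho+o(1))\sqrt{KT\ln T}$.*

The last statement shows that the square root in Theorem 4 cannot be improved.

*Proof.* *Upper bound.* Let $0<\lambda\le1$, and reweight a fair game by the density $\prod_t(1+\lambda z_t)$. This density has second moment at most $e^{\lambda^2T}$.

Consider the process $1-e^{-\lambda(Z_{k,t}+B)}$, set to zero once group $k$ fails. Since $(1+\lambda z)e^{-\lambda z}\le1$, it is a submartingale under the new measure. It takes values in $[0,1]$ and is nondecreasing in the latest outcome. As in Theorem 4, the product over $k$ is a submartingale. The new survival probability is therefore at least $(1-e^{-\lambda B})^K$. By the Cauchy–Schwarz inequality,

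$$\kappa_T\le\lambda^2T-2K\ln(1-e^{-\lambda B}).$$

Take $\lambda B=\sqrt{K/\theta}$ if $K\le\theta$, and $\lambda B=\ln(2K/\theta)$ otherwise. This gives $\kappa_T\le C\Gamma$. If the choice makes $\lambda>1$, then $\Gamma>T$ and the bound $R_T\le T$ suffices.

*Lower bound.* By (1) we may assume $T\ge100$, so that $n=\lfloor T/100\rfloor\ge T/200$. It suffices to show that $\kappa_n\ge c\min\{T,\Gamma\}-C$.

Suppose first that $K\le\theta$, and let $k=\min\{K,\lfloor\theta/10^5\rfloor\}$. If $k=0$, then $\Gamma$ is bounded. Otherwise give each of $k$ groups its own random walk of $\lfloor n/k\rfloor\ge T/(400k)$ steps. By (2),

$$\kappa_n\ge k\ln\left(\sqrt{\theta/k}/40\right)\ge c\Gamma.$$

Now suppose that $K>\theta$, and let $\ell=\lceil\min\{B,\frac12\log_2(K/\theta)\}\rceil$. A *block* uses $\ell$ contexts and $2^\ell$ fresh groups, one for each subset of those contexts. Each context receives a random walk of $r=\lceil(65B/\ell)^2\rceil$ steps. The block has length at most $66^2B^2/\ell$.

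By the Paley–Zygmund inequality, each walk ends at or below $-\sqrt r/2$ with probability at least $3/32$. If at least $\ell/32$ of them do, the group consisting of their contexts ends below $-B$. By Hoeffding's inequality, a block is thus survived with probability at most $e^{-\ell/128}$.

There is enough time for $k=\lfloor\theta\ell/10^6\rfloor$ blocks. There are also enough groups, because $\ell2^\ell\le4^\ell\le4K/\theta$. Hence $\kappa_n\ge k\ell/128$. This is $\Omega(\theta\ell^2)$ unless $k=0$, in which case $\theta\ell^2$ is bounded. Finally, $\theta\ell^2\ge c\min\{T,\Gamma\}$.

*Leading constant.* Giving each group $\lfloor T/K\rfloor$ steps shows that $\kappa_T\ge(K/2)\ln T-O(1)$. Applying (3) to each group with $b(m)=B+m$ and $m=\sqrt T$, and then Theorem 4, gives $\kappa_T\le(K/2)\ln T+O(1)$. The last part of Theorem 3 completes the proof. □

### 5.4 Infinitely Many Reweightings

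Theorem 4 gives nothing for an infinite family of floors. Such a family can still be cheap, which allows safety under every reweighting of the rounds in a linear model.

**Theorem 7.** *Let $\mathcal F$ be a $d$-dimensional space of bounded functions on $X$, and let $B>0$. Consider the net requiring $\sum_{s\le t}f(x_s)z_s\ge-B$ for every $t$ and every $f\in\mathcal F$ with values in $[0,1]$. Its price is at most*

$$\sqrt{(T/2)\ln N}+\rho\sqrt{2dT\ln(1+T/B)}.$$

The proof uses the Laplace transform of a cone, as in barrier constructions for convex optimization [22]. We need the following classical fact [23]. A nonnegative variable $Y$ with a log-concave density is dominated in convex order by the exponential variable with the same mean. In particular,

$$\mathbb Ee^{-zY}\le\frac1{1+z\,\mathbb EY}\quad\text{whenever }1+z\,\mathbb EY>0.\tag{5}$$

*Proof.* Let $\mathcal C$ be the cone of nonnegative functions in $\mathcal F$. We may assume that it spans $\mathcal F$, by lowering $d$ if necessary. Along a fair game, define

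$$V_t=\int_{\mathcal C}\exp\Big(-B\|f\|_\infty-\sum_{s\le t}f(x_s)z_s\Big)\,df.$$

If a constraint is violated at time $t$, the exponent is positive on an open subcone, so $V_t=\infty$. Let $\Psi_t=V_0/V_t$ until the first time that $V_t=\infty$, and let $\Psi_t=0$ from then on.

While $V_{t-1}$ is finite, its integrand defines a log-concave distribution on $\mathcal C$. Under this distribution, $Y=f(x_t)$ is either identically zero or nonnegative with a log-concave density. By (5), $\Psi_t\ge\Psi_{t-1}(1+z_t\,\mathbb EY)$. Thus $\Psi$ is a submartingale starting at 1.

The exponent is always at least $-(B+T)\|f\|_\infty$, so rescaling $f$ gives $\Psi_T\le(1+T/B)^d$. Since $\Psi_T$ vanishes unless the game survives, $p_T\ge(1+T/B)^{-d}$. Theorem 3 gives the result. □

Theorem 6 with $K=d$ shows that, for fixed $B\ge4$ and large $T$, the order $\sqrt{dT\log T}$ cannot be improved in general.
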